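# On the Sample Complexity of Reinforcement Learning with Confounded Expert Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much online interaction can be saved by expert demonstrations whose context is missing and whose context distribution may have shifted. Tennenholtz et al. (2021) solve the expert-regularized version of this problem with $O(\epsilon^{-4})$ samples, and leave open whether the demonstrations make learning any faster. We first prove a lower bound given by an explicit function of the expert's observable state-action marginal. We then give an algorithm that attains this error, marginal by marginal, up to logarithms and one factor of the effective horizon $H$, without knowing the shift. With $X$ contexts, $S$ states and $A$ actions, the same algorithm solves the regularized problem in $\tilde O(H^2XSA/\epsilon^2)$ episodes in the worst case. Earlier $\epsilon^{-2}$ guarantees for general convex objectives were at least quadratic in $S$.

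## 1 Introduction

Reinforcement learning (RL) agents are often given expert demonstrations in the hope of shortening their interaction with the environment. The demonstrations rarely record everything the expert knew. A clinician's log may omit the patient features behind each decision, and the logged patients may differ from those the agent will meet.

Tennenholtz et al. (2021) model this situation as a contextual MDP whose context is visible online but missing from the data. They show that imitation alone can fail catastrophically. Their main algorithmic result, Theorem 4 there, states that with rewards an expert-regularized objective can be solved to accuracy $\epsilon$ using $O(\epsilon^{-4})$ samples. They ask whether the data provably improve learning efficiency. General methods for convex RL reduce the exponent to two, but their bounds are at least quadratic in the number of states and do not improve with the data (Section 5).

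We answer this question quantitatively. At each state, set aside the expert's most frequent action, and sort the remaining state-action pairs by frequency. The decay of this list determines how much the data help. If it decays quickly, the online cost has no polynomial dependence on the numbers of states and actions. If the marginal is uniform, even unlimited data without shift cannot improve the worst-case rate.

This paper makes three contributions. (1) We prove a lower bound for every sufficiently spread expert marginal and every level of shift (Theorem 1). (2) We solve the regularized problem, and any problem with a Lipschitz convex penalty, with a number of episodes linear in $XSA$ and quadratic in $1/\epsilon$, with no burn-in (Theorem 2 and Corollary 1). (3) We show that the same algorithm, given finitely many demonstrations, matches the lower bound up to a factor $\tilde O(H)$ in error (Theorem 3).

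## 2 Preliminaries

**Online Environment.** A contextual MDP has $X$ contexts, $S$ states, $A$ actions and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Each episode begins with an observed context $x\sim\rho_o$ and a state $s_0\sim\nu(\cdot|x)$. Transitions follow $P(\cdot|s,a,x)$, and rewards are $r(s,a,x)\in[0,1]$. None of $\rho_o,\nu,P,r$ is known. We write $y=(x,s)$ and also call $y$ a state. The upper bounds allow state-dependent action sets.

The agent decides when an episode ends. Unless stated otherwise, it stops after each action with probability $1-\gamma$. The normalized value $v(\pi)$ is then the expected reward of the last step, and for every function $\phi$,

$$\mathbb E^\pi\sum_t\phi(y_t,a_t)=H\,\mathbb E^\pi\phi(y_{\rm last},a_{\rm last}).\tag{1}$$

Policies may depend on history, and a mixture draws one of its components at the start of each episode. We count episodes. Those used by our algorithm have expected length at most $2H$.

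**Confounded Expert Data.** Let $d^\pi_\rho$ be the law of the last pair $(s,a)$ when $x\sim\rho$. This is the marginalized stationary distribution. The expert is an optimal policy $\pi^*$, of value $v^*$, acting on contexts drawn from $\rho_e$. Its marginal is $q=d^{\pi^*}_{\rho_e}$. The data are $n_e$ independent expert episodes with contexts removed, so their last pairs are i.i.d. draws from $q$.

The *shift is at most* $C\in[1,\infty]$ if $\rho_o\le C\rho_e$. We use the convention $\infty\cdot0=0$, so $C=\infty$ means only that $\mathrm{Supp}(\rho_o)\subseteq\mathrm{Supp}(\rho_e)$.

**Regularized Objective.** We maximize

$$F(\pi)=v(\pi)-\Phi(d^\pi_{\rho_o})$$

for a known convex function $\Phi$ on the simplex. We call $\Phi$ $L$-*Lipschitz* if $|\Phi(p)-\Phi(p')|\le L\,\mathrm{TV}(p,p')$. Problem (P2) of Tennenholtz et al. (2021) is the case

$$\Phi(p)=\lambda\min_{q'\in\mathcal K}D_f(p\,\|\,q'),\qquad \mathcal K=\{d^{\pi^*}_\rho:\rho\text{ a context distribution}\}.\tag{P2}$$

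Its optimal value is $v^*$. Line 4 of their Algorithm 1 minimizes over $\mathcal K$, so we treat $\mathcal K$ as given when discussing (P2). Plain RL is the case $\Phi=0$, $L=0$, which needs no such access.

Throughout, $T$ is the number of online episodes, $\iota=2\log(2XSAHT)$, and $c$ denotes absolute constants.

## 3 Limits of Confounded Expert Data

We begin with the statistic of the data that controls both of our bounds.

**Definition 1 (Ranking).** A ranking selects a *default* action at each state, whose pair gets rank $0$, and numbers the remaining pairs $1,\dots,m$. We assume $m\ge1$. The *ranking of* $q$ takes a maximizer of $q(s,\cdot)$ as the default and orders the other pairs by nonincreasing mass. We write $q_k$ for the mass of its pair of rank $k$.

**Definition 2 (Confounding Rate).** With $U_k=\min\{1,CHkq_k\}$, let

$$R_T(q,C)=\max_{1\le k\le m}\ \min\Big\{U_k,\sqrt{XkU_k/T}\Big\}.$$

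Roughly, $U_k$ bounds the probability that an online episode of the expert needs a pair of rank about $k$. A learner either gives up on those episodes or learns about $Xk$ alternatives from them. Some examples follow directly from the definition.

| Expert marginal | Shift | $R_T(q,C)$ |
|---|---|---|
| One action per state | any | $0$ |
| Exactly $m_q$ of the $q_k$ are positive | $C=\infty$ | $\min\{1,\sqrt{Xm_q/T}\}$ |
| $q_k\le k^{-2}$ | $C<\infty$ | at most $\sqrt{CHX/T}$ |
| Uniform | any | $\Theta(\min\{1,\sqrt{XSA/T}\})$ |

No learner can beat this rate. All proofs are in Appendix A.

**Theorem 1 [Lower Bound].** Let $X\ge A+2$, and let $q$ be any distribution on pairs that gives no state mass above $1/4$. Fix $C\in[1,\infty]$ and $T\ge1$. For every learner using $T$ episodes of any length, there is an instance with expert marginal exactly $q$ and shift at most $C$ on which

$$\mathbb E[v^*-v(\hat\pi)]\ge\frac{\gamma}{576}\,R_T(q,C).$$

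This holds even if the learner is given $r$, $\rho_o$, $\rho_e$ and the exact law of the confounded expert trajectories.

## 4 Using Confounded Expert Data Efficiently

An algorithm matching Theorem 1 can neither pay for all $S$ default actions nor estimate transition distributions. Ours explores each dyadic range of ranks separately. It then learns only the *differences* between each action and its default.

**Ranked Exploration.** Let $J=\lceil\log_2(m+1)\rceil$, assume $T\ge4J$, and put $n=\lfloor T/(4J)\rfloor$ and $N=nJ$. Let $\mathcal B_j$ be the set of pairs with rank in $[2^{j-1},2^j)$.

At scale $j$, a pair is *allowed* if its rank is below $2^j$. Let $m_j(s)$ count the allowed non-default actions at $s$, and call $y=(x,s)$ a *decision state* if $m_j(s)\ge1$. Put $\bar H=\lceil H\iota\rceil$ and $B=9\iota\bar H^2$.

> **Algorithm 1: Cover at Scale $j$**
>
> Set $M(y)=0$ for all $y$. For each allowed action $a$ at each decision state $y$, set $Q(y,a)=1$ and create an empty batch. Repeat $n$ times:
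>
> 1. Let $h(y)=Hm_j(s)/(1+M(y))$. At decision states, let $V(y)=\min\{1,h(y)+\max_aQ(y,a)\}$.
> 2. Run one episode, greedy for $Q$ at decision states and default elsewhere. Increment $M$ at its last state.
> 3. For each step $(y,a)$ at a decision state, append to its batch the value of $V$ at the episode's next decision state, or $0$ if there is none.
> 4. For each batch of size at least $B/Q(y,a)$, with mean $\bar W$, replace $Q=Q(y,a)$ by $\min\{Q,\max\{\bar W,Q/2\}\}$ and start a new batch.
>
> Return the $n$ policies used.

**Learning the Deviations.** At each state, let $a^0$ be the default action and $a^1,a^2,\dots$ the others in order of rank. A vector $w(y)$ in $\mathcal W=\{w\ge0:\sum_iw_i\le1\}$ prescribes $a^i$ with probability $w_i$, and $a^0$ otherwise. Given step sizes $\eta_i$, define the Bregman divergence

$$D(w',w)=\sum_i\eta_i^{-1}\big(w_i'\log(w_i'/w_i)-w_i'+w_i\big).$$

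> **Algorithm 2: RL from a Ranking**
>
> 1. Run Algorithm 1 for $j=1,\dots,J$. Let $\sigma$ be the uniform mixture of the $N$ returned policies.
> 2. Run $\sigma$ for $N$ episodes, and let $\hat N(y)$ count those ending at $y$.
> 3. Set $\beta_i=1/(i\iota)$, $\ \eta_i(y)^{-1}=4/\beta_i+\sqrt{(1+\hat N(y))/\beta_i}$, $\ w_i(y)=e^{-2\iota}$ and $g_1=0$.
> 4. For $l=1,\dots,N$, let $\pi^l$ be the policy given by $w$, and let $r_l=(r-g_l+L)/(1+L)$.
>    - *Policy player.* Run $\sigma$ to its last state $y$, tossing each stopping coin before acting. Select index $i$ with probability $\beta_i$, and skip this update with the remaining probability. Draw a uniform sign $\xi$. Play $a^i$ if $\xi=1$ and $a^0$ otherwise, and continue with $\pi^l$, using fresh stopping coins from $y$ onward. Let $Y$ be the value of $r_l$ at the last step, and put $\hat G=(2\xi Y/\beta_i)e_i$. Multiply $w_i(y)$ by $1+\eta_i(y)\hat G_i$, and take the $D$-projection of $w(y)$ onto $\mathcal W$.
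>    - *Cost player.* Run one episode of $\pi^l$, with last pair $z_l$. Choose $p'_l\in\arg\max_p\{\langle g_l,p\rangle-\Phi(p)\}$. Let $g_{l+1}$ be $g_l+L\sqrt{SA/(2N)}\,(e_{z_l}-p'_l)$, clipped coordinatewise to $[0,L]$.
> 5. Return the uniform mixture $\hat\pi$ of $\pi^1,\dots,\pi^N$.

The algorithm uses at most $4N\le T$ episodes. Our main theorem holds for any ranking, so it makes no assumption on the data or the shift.

**Theorem 2 [Rank-Adaptive Convergence].** Let $\Phi$ be convex and $L$-Lipschitz. Fix a ranking and a policy $\pi^\circ$, and let $u_j$ be the probability that an online episode of $\pi^\circ$ visits $\mathcal B_j$. Algorithm 2 satisfies

$$\mathbb E[F(\pi^\circ)-F(\hat\pi)]\le(1+L)\left(\sum_{j=1}^J\min\left\{u_j,\ c\,\iota^5H\sqrt{\frac{X2^ju_j}{T}}\right\}+\frac1T\right)+6L\sqrt{\frac{SA}{T}}.$$

The crude bound $u_j\le1$ already improves Theorem 4 of Tennenholtz et al. (2021).

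**Corollary 1 [Solving (P2)].** With any ranking, a policy that is $\epsilon$-optimal for (P2) in expectation can be found in

$$T=\tilde O\big((1+L)^2H^2XSA/\epsilon^2\big)$$

episodes, in each of the following cases.

- **(a)** The slopes of $f$ lie in an interval of length $L_f$. Here $L=\lambda L_f$.
- **(b)** $D_f$ is the KL divergence, and $\mathcal K$ contains a known $q^0$ that charges every state and every pair charged by $d^{\pi^*}_{\rho_o}$. Here $L=\lambda\log(eSAT^2/q^0_{\min})$, where $q^0_{\min}$ is the smallest positive entry of $q^0$.

Case (a) includes total variation, with $L_f=1$. It also includes the mixed divergence $\chi^2(p\,\|\,(1-\alpha)q'+\alpha p)$ from their experiments, with $L_f=1/\alpha$. In case (b), $q^0=q$ qualifies if the expert visits every state and $\mathrm{Supp}(\rho_o)\subseteq\mathrm{Supp}(\rho_e)$.

**Remark 1.** KL requires some support condition. The earlier theorem inherits a bounded-cost assumption from Zahavy et al. (2021). To see the need, take two equally likely contexts, two actions, one initial state and zero reward. In each context the expert's action stays put, while the other leaks with probability $\delta$ to an unseen state. The safe actions differ between contexts. Swapping them changes neither the data nor $\mathcal K$, yet no policy has finite KL in both instances. For any fixed number of steps, the instances become indistinguishable as $\delta\to0$.

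We now take the ranking from the data. Let

$$q_{\rm light}=\sum_{s,a}q(s,a)\,\mathbf 1\{q(s,a)\le8\iota/n_e\}.$$

This is at most $8\iota\,|\mathrm{Supp}(q)|/n_e$, and it vanishes for large $n_e$.

**Theorem 3 [Value of Confounded Data].** Let $\Phi$ be convex and $L$-Lipschitz, and let the shift be at most $C$. Run Algorithm 2 with the ranking of the empirical distribution of the expert's last pairs. Then

$$\mathbb E[F(\pi^*)-F(\hat\pi)]\le c(1+L)\Big(\iota^6H\,R_T(q,C)+CH\,q_{\rm light}+\frac1T\Big)+6L\sqrt{\frac{SA}T}.$$

The algorithm does not use $C$.

Take $\Phi=0$ and unlimited expert data. Under the hypotheses of Theorem 1, the minimax error $\mathcal E_T(q,C)$ over instances with marginal $q$ and shift at most $C$ therefore satisfies

$$\frac{\gamma}{576}R_T(q,C)\ \le\ \mathcal E_T(q,C)\ \le\ c\,\iota^6H\,R_T(q,C)+\frac cT .$$

For example, if $q_k\le k^{-2}$, then $\tilde O(CH^3X/\epsilon^2)$ episodes suffice, even when the expert uses every action at every state. Under arbitrary shift, $\tilde O(H^2Xm_q/\epsilon^2)$ episodes suffice. If the data are misleading, Theorem 2 still gives $\tilde O(H^2XSA/\epsilon^2)$.

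## 5 Related Work

**Confounded Expert Data.** The model, the objective (P2) and the efficiency question are due to Tennenholtz et al. (2021). The closest later work we know is Balazadeh et al. (2024), who turn demonstrations with hidden context into a prior. Their regret guarantee depends on an entropy-like function of the expert's actions. It is Bayesian, concerns multi-armed bandits, and assumes no shift. Lattimore (2015) studies the cost of favoring some arms in bandits. Our bounds are frequentist, allow unknown dynamics and shift, and hold marginal by marginal.

**Convex Reinforcement Learning.** The game between a policy player and a cost player follows Zahavy et al. (2021). Their Lemma 4 already has rate $\epsilon^{-2}$, with an oracle cost player and a factor $S^2A$. Brantley et al. (2020), Marin Moreno et al. (2025) and Lin et al. (2026) also obtain $\epsilon^{-2}$, with bounds at least quadratic in $S$ in the tabular case. Reward-free exploration cannot avoid $S^2$ (Jin et al., 2020).

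Linear dependence is known for a single reward (Zhang et al., 2023), a finite family of rewards (Chen and Zhang, 2026), and obliviously chosen rewards (Tiapkin et al., 2024). To our knowledge, it is new for general Lipschitz convex objectives with online access, even when $X=1$. We do not improve the best known dependence on the horizon.

**Policy Covers.** Agarwal et al. (2020) optimize policies from a cover. Li et al. (2023) and Ridel and Cohen (2026) construct covers from inverse-visitation rewards, with burn-in costs of order $S^4$ and $S^2$ respectively. Algorithm 1 combines such rewards with batched monotone updates in the style of Delayed Q-learning (Strehl et al., 2006).

**Online Learning.** Running one online learner per state goes back to Even-Dar et al. (2009). Our update combines Prod (Cesa-Bianchi et al., 2007) with multi-scale mirror descent (Bubeck et al., 2017). Keeping the regret against one baseline negligible appears in Sani et al. (2014).

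## 6 Conclusion

Confounded demonstrations can provably reduce online sample complexity, and their sorted marginal determines by how much. One algorithm achieves this under unknown shift and solves the regularized problem at rate $\epsilon^{-2}$ with linear dependence on $XSA$.

Our bounds on the error remain a factor $\tilde O(H)$ apart and require finitely many contexts. The lower bound concerns learners that see the data but not the set $\mathcal K$. We do not know whether the term $L\sqrt{SA/T}$ is necessary.

## References

- Agarwal, Henaff, Kakade, Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. NeurIPS, 2020.
- Auer, Cesa-Bianchi, Freund, Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- Balazadeh, Chidambaram, Nguyen, Krishnan, Syrgkanis. Sequential decision making with expert demonstrations under unobserved heterogeneity. arXiv:2404.07266, 2024.
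- Brantley et al. Constrained episodic reinforcement learning in concave-convex and knapsack settings. NeurIPS, 2020.
- Bubeck, Devanur, Huang, Niazadeh. Online auctions and multi-scale online learning. EC, 2017.
- Cesa-Bianchi, Mansour, Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
- Chen, Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.
- Even-Dar, Kakade, Mansour. Online Markov decision processes. Math. Oper. Res., 2009.
- Jin, Krishnamurthy, Simchowitz, Yu. Reward-free exploration for reinforcement learning. arXiv:2002.02794, 2020.
- Kakade, Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
- Li, Yan, Chen, Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. arXiv:2304.07278, 2023.
- Lin, Magd, Vaswani. Provably efficient concave utility reinforcement learning with linear function approximation. arXiv:2611.34678, 2026.
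- Marin Moreno, Eldowa, Gaillard, Brégère, Oudjane. Online episodic convex reinforcement learning. arXiv:2505.07303, 2025.
- Ridel, Cohen. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.
- Sani, Neu, Lazaric. Exploiting easy data in online optimization. NeurIPS, 2014.
- Strehl, Li, Wiewiora, Langford, Littman. PAC model-free reinforcement learning. ICML, 2006.
- Tennenholtz, Hallak, Dalal, Mannor, Chechik, Shalit. On covariate shift of latent confounders in imitation and reinforcement learning. arXiv:2110.06539, 2021.
- Tiapkin, Chzhen, Stoltz. Narrowing the gap between adversarial and stochastic MDPs via policy optimization. Preprint, 2024.
- Zahavy, O'Donoghue, Desjardins, Singh. Reward is enough for convex MDPs. arXiv:2106.00661, 2021.
- Zhang, Chen, Lee, Du. Settling the sample complexity of online reinforcement learning. arXiv:2307.13586, 2023.
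- Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A: Missing Proofs

### A.1 Proofs for Section 3

**Proof of Theorem 1.** It suffices to prove the bound for each $k$ with $q_k>0$.

*Construction.* Assign the states one at a time to the lightest of three groups. The final $q$-masses differ by at most $1/4$, so each is at least $1/6$. Name the groups $\mathcal S_0,\mathcal S_+,\mathcal S_-$ so that $\mathcal S_0$ holds at least $k/3$ of the pairs of ranks $1,\dots,k$.

Let $Z$ consist of those pairs and the default pairs at their states. Then $|Z|\ge k/3$ and $q\ge q_k$ on $Z$. Each state $s$ occurring in $Z$ has $z_s\in[2,A]$ pairs in $Z$. Put $X'=X-2\ge X/2$ and

$$\omega=\min\Big\{\frac1{18},\frac{H|Z|q_k}3\Big\},\qquad u=\min\{1,C\omega\}\ge\frac{U_k}{18},\qquad\Delta=\frac18\min\Big\{1,\sqrt{\frac{|Z|X'}{uT}}\Big\}.$$

There are $X'$ *hard* contexts, one *mirror* context and one *filler* context. Their $\rho_e$-masses are $\omega/X'$ each, $2\omega$, and $1-3\omega$. Online, each hard context has mass $u/X'$, and the other two masses are multiplied by $(1-u)/(1-\omega)\le1$. Thus the shift is at most $C$. The reward is $\mathbf 1\{s\in\mathcal S_+\}$.

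Hard and mirror episodes start at a state $s$ of $Z$ with probability $z_s/|Z|$. The first action leads to $\mathcal S_+$ on success and to $\mathcal S_-$ otherwise. The new state is drawn from $q$ conditioned on its group. It is absorbing, and there the expert draws actions from $q(\cdot|s)$.

In the mirror context every action succeeds with probability $1/2+\Delta$. In a hard context, one action $\theta(x,s)$, with $(s,\theta(x,s))\in Z$, succeeds with probability $1/2+\Delta$, and the expert plays it. All other actions succeed with probability $1/2$. Draw $\theta$ uniformly among the assignments that use each $(s,a)\in Z$ in at most $\lceil2X'/z_s\rceil$ contexts.

*The data do not depend on $\theta$.* Let $f_\theta$ be the law of the expert's first pair, given that the context is hard. Since $z_s\le X'$,

$$f_\theta(s,a)\le\frac{z_s}{|Z|}\cdot\frac{\lceil2X'/z_s\rceil}{X'}\le\frac3{|Z|}.$$

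Hence $(3/|Z|-f_\theta)/2$ is a distribution on $Z$ with state marginal $z_s/|Z|$. Let the mirror expert's first pair have this law. Conditioned on a hard or mirror context, the first pair is then uniform on $Z$, and the rest of the trajectory has a law free of that pair and of $\theta$. These contexts contribute

$$3\omega\Big[\tfrac1H\mathrm{Unif}(Z)+\gamma(\tfrac12+\Delta)\,q(\cdot|\mathcal S_+)+\gamma(\tfrac12-\Delta)\,q(\cdot|\mathcal S_-)\Big]$$

to the expert marginal. By the choice of $\omega$, this is pointwise at most $q$.

In the filler context, make every state absorbing, so that every policy is optimal. Choose its initial law and expert policy to supply the remainder of $q$. The expert marginal is now exactly $q$, and none of the learner's side information depends on $\theta$.

*Testing.* We use the averaging argument of Auer et al. (2002). Fix a hard $x$ and a state $s$ of $Z$, and condition on all other coordinates of $\theta$. Fewer than $z_s/2$ actions at $s$ are at capacity. So $\theta(x,s)$ is uniform on a set $I$ with $|I|>z_s/2$, and in particular $|I|\ge2$.

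Let $\mathbb E_a$ refer to $\theta(x,s)=a$. Let $\mathbb E_0$ refer to the environment with no superior action at $(x,s)$ and the same side information. Let $N_a$ count the plays of $(x,s,a)$, and let $\hat\pi_a$ be the probability that $\hat\pi$ opens with $a$ at $(x,s)$. Then $\sum_a\mathbb E_0N_a\le Tuz_s/(X'|Z|)$.

Since $\mathrm{kl}(\frac12,\frac12+\Delta)\le4\Delta^2$, the chain rule and Pinsker's inequality give $\mathbb E_a\hat\pi_a\le\mathbb E_0\hat\pi_a+\sqrt{2\Delta^2\mathbb E_0N_a}$. By Jensen's inequality,

$$\frac1{|I|}\sum_{a\in I}\mathbb E_a\hat\pi_a\le\frac12+2\Delta\sqrt{\frac{Tu}{X'|Z|}}\le\frac34.$$

A wrong first action in a hard context costs $\gamma\Delta$. The error averaged over $\theta$ is therefore at least

$$\frac{\gamma\Delta u}4=\frac\gamma{32}\min\Big\{u,\sqrt{\frac{u|Z|X'}T}\Big\}\ge\frac\gamma{576}\min\Big\{U_k,\sqrt{\frac{XkU_k}T}\Big\}.\qquad\blacksquare$$

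### A.2 Proofs for Section 4

Two auxiliary lemmas come first. Let $\mu_j$ be the law of the last state under the uniform mixture of the policies returned at scale $j$. At decision states define

$$h^*_j(y)=\frac{Hm_j(s)}{n\mu_j(y)}\in(0,\infty],$$

and put $h_j^*=0$ elsewhere. Let

$$\Psi_j=\sup_\pi\ \mathbb E^\pi\min\Big\{1,\sum_th_j^*(y_t)\Big\},$$

where $\pi$ ranges over history-dependent policies using only pairs allowed at scale $j$.

**Lemma 1.** $\mathbb E\Psi_j\le c\,\iota^5H^2X2^j/n$.

*Proof.* Let $K=X2^j$. Then $\sum_ym_j(s)\le K$, and the table $Q$ has at most $2K$ entries. The functions $Q,h,V$ never increase. Denote their values after the last update by $Q_\infty,h_\infty,V_\infty$.

All allowed policies act identically away from decision states. So the law of the first decision state does not depend on the policy. Let $\bar v$ be the mean of $V_\infty$ under this law. For an entry $z=(y,a)$, likewise let $P_z\phi$ be the mean of $\phi$ at the next decision state. In both cases the value is $0$ if the episode ends first.

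*Step 1: $\bar v$ is small.* Suppose an episode has decision steps $z_i=(y_i,a_i)$, with recorded samples $W_i$. Telescoping gives

$$V(y_1)=\sum_i\big(V(y_i)-W_i\big)\le\sum_ih(y_i)+\sum_i\big(Q(z_i)-W_i\big).\tag2$$

Sum over episodes. By (1) and a harmonic sum over each counter $M(y)$, the $h$ terms have total expectation at most $H^2K(1+\log n)$.

Group the remaining terms by batch, and let $\Lambda$ be the longest episode length. An unfinished batch contributes at most $B$. A finished batch of size $b$ that changes $Q$ to $Q'$ has $bQ\le B+\Lambda$. It contributes

$$b(Q-\bar W)\le2b(Q-Q')\le2(B+\Lambda)\log(Q/Q').$$

Since $B/Q\le b\le n\Lambda$, we have $Q'\ge Q/2\ge1/(n\Lambda)$. Each entry thus contributes at most $B+2(B+\Lambda)\log(n\Lambda)$ in total.

For integers $i\ge1$, $\Pr(\Lambda>i\bar H)\le ne^{-i\iota}\le2^{-i}$. Hence $\mathbb E\Lambda^2=O(\bar H^2)$, and the expected contribution of an entry is $O(B\iota)=O(H^2\iota^4)$. As $V\ge V_\infty$ in every episode, (2) yields

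$$\mathbb E\bar v\le c\,\iota^4H^2K/n.\tag3$$

*Step 2: approximate optimism.* Put $\zeta=1/(3\bar H)$, so that $B=\iota/\zeta^2$. Consider a batch of entry $z$, with samples $W_i\in[0,1]$. Their conditional means $\bar w_i$ satisfy $\bar w_i\ge P_zV_\infty$.

The batch's first visit is a stopping time. From that time, $\exp\sum_i[(1-e^{-\zeta})\bar w_i-\zeta W_i]$ is a supermartingale. By Ville's inequality it ever exceeds $e^\iota$ with conditional probability at most $e^{-\iota}$. At most $nH$ batches receive a visit in expectation. So, except with probability $nHe^{-\iota}$, every finished batch satisfies

$$P_zV_\infty\le(1+\zeta)\Big(\bar W+\frac\iota{\zeta b}\Big)\le(1+\zeta)(\bar W+\zeta Q).$$

Here we used $1-e^{-\zeta}\ge\zeta/(1+\zeta)$ and $b\ge B/Q$.

Apply this to the last batch that strictly lowered $Q(z)$. For that batch $Q_\infty(z)=\max\{\bar W,Q/2\}$, so

$$P_zV_\infty\le(1+\zeta)(1+2\zeta)Q_\infty(z)\le e^{1/\bar H}Q_\infty(z).$$

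If there is no such batch, then $Q_\infty(z)=1$ and the same bound holds.

Let $\Gamma_i(y)$ be the supremum, over allowed policies started at the decision state $y$, of $\mathbb E\min\{1,\sum h_\infty\}$, where the sum covers the first $i$ decision steps. Then $\Gamma_0=0$. By Jensen's inequality and induction,

$$\Gamma_i(y)\le\min\{1,h_\infty(y)+\max_aP_{y,a}\Gamma_{i-1}\}\le e^{i/\bar H}V_\infty(y).$$

An episode lasts more than $\bar H$ steps with probability at most $e^{-\iota}$. Therefore

$$\sup_\pi\mathbb E^\pi\min\Big\{1,\sum_th_\infty(y_t)\Big\}\le e\bar v+e^{-\iota}.\tag4$$

*Step 3: from counts to probabilities.* The final count $M(y)$ is a sum of indicators whose conditional means add up to $n\mu_j(y)$. Thus $\mathbb E\exp(M(y)-2n\mu_j(y))\le1$. Except with probability $XSe^{-\iota}$, every $y$ then satisfies $1+M(y)\le2\iota(1+n\mu_j(y))$. Since $Hm_j(s)\ge1$ at decision states,

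$$\min\{1,h_j^*(y)\}\le\frac{2Hm_j(s)}{1+n\mu_j(y)}\le4\iota\,h_\infty(y).$$

With (4), this gives $\Psi_j\le4\iota(e\bar v+e^{-\iota})$ outside an event of probability at most $(nH+XS)e^{-\iota}\le1/n$. Since $\Psi_j\le1$ always, (3) proves the lemma. $\blacksquare$

Let $v_l(\pi)$ be the expectation of $r_l\in[0,1]$ at the last step of $\pi$. Let $Q_l(y,a)$ be this expectation when we start with $(y,a)$ and then follow $\pi^l$. Define

$$\mathrm{Adv}_l(y,a)=Q_l(y,a)-\sum_{a'}\pi^l(a'|y)Q_l(y,a').$$

Let $\overline{\mathrm{Adv}}$ be the expectation of $\frac1N\sum_l\mathrm{Adv}_l$ conditional on step 1 of Algorithm 2. Put $\bar N(y)=\sum_jn\mu_j(y)$.

**Lemma 2.** For every $y$, $\overline{\mathrm{Adv}}(y,a^0)\le1/(HT)$. If $1\le i\le\bar N(y)$, then

$$\overline{\mathrm{Adv}}(y,a^i)\le\frac1{HT}+15\iota^2\sqrt{i/\bar N(y)}.$$

*Proof.* Fix $y$ and condition on steps 1 and 2. Write $w^l$ for the weights at $y$ in round $l$. Write $\hat G^l$ for the estimate at $y$, taken to be zero if $y$ is not updated. Let $G_i^l=Q_l(y,a^i)-Q_l(y,a^0)$. Given the past,

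$$\mathbb E\hat G^l=\frac{\bar N}NG^l,\qquad\mathbb E(\hat G_i^l)^2\le\frac{4\bar N}{N\beta_i}.$$

Moreover, $\langle w'-w^l,G^l\rangle$ equals $\mathrm{Adv}_l(y,a^0)$ for $w'=0$, and $\mathrm{Adv}_l(y,a^i)$ for $w'=e_i$.

We have $|\eta_i\hat G_i^l|\le1/2$, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. Projection does not increase $D(w',\cdot)$ when $w'\in\mathcal W$. Hence

$$D(w',w^l)-D(w',w^{l+1})\ge\langle w'-w^l,\hat G^l\rangle-\sum_iw_i'\eta_i(\hat G_i^l)^2.\tag5$$

The initialization gives

$$D(0,w^1)\le5A^2\iota Te^{-2\iota}\le\frac1{HT},\qquad D(e_i,w^1)\le\frac1{HT}+\frac{2\iota}{\eta_i}.$$

If $\bar N=0$, the weights never change, and $\mathrm{Adv}_l(y,a^0)\le\sum_iw_i^1\le D(0,w^1)$.

Otherwise, let $n_y$ be the number of updates at $y$, so that $\mathbb En_y\le\bar N$. Sum (5) over rounds. Since the left sides below vanish when $n_y=0$, we obtain

$$\sum_l\langle-w^l,\hat G^l\rangle\le\frac{n_y}{HT},\qquad\sum_l\langle e_i-w^l,\hat G^l\rangle\le\frac{n_y}{HT}+\frac{2\iota}{\eta_i}+\eta_i\sum_l(\hat G_i^l)^2.$$

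Take expectations, now also over step 2, and divide by $\bar N$. This proves the first claim and gives

$$\overline{\mathrm{Adv}}(y,a^i)\le\frac1{HT}+\frac{2\iota\,\mathbb E\eta_i^{-1}}{\bar N}+\frac{4\,\mathbb E\eta_i}{\beta_i}.$$

The count $\hat N(y)$ is binomial with mean $\bar N\ge1$. So $\mathbb E\sqrt{1+\hat N}\le\sqrt{2\bar N}$ and $\mathbb E(1+\hat N)^{-1}\le1/\bar N$. The last two terms therefore total at most

$$\frac{8\iota^2i}{\bar N}+(2\sqrt2\,\iota+4)\sqrt{\frac{\iota i}{\bar N}}\le15\iota^2\sqrt{\frac i{\bar N}}.\qquad\blacksquare$$

**Proof of Theorem 2.**

*Step 1: the cost player.* Let $\Phi^*(g)=\max_p\{\langle g,p\rangle-\Phi(p)\}$. At a relative interior point of the simplex, any two coordinates of a subgradient of $\Phi$ differ by at most $L$. Adding a constant puts all its coordinates in $[0,L]$. By continuity, for every $p$,

$$\Phi(p)=\max_{0\le g\le L}\{\langle g,p\rangle-\Phi^*(g)\}.$$

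The cost player runs projected gradient ascent on the concave functions $g\mapsto g(z_l)-\Phi^*(g)$. With domain diameter at most $d$, supergradient norms at most $G$ and step size $d/(G\sqrt N)$, this method has regret at most $dG\sqrt N$ (Zinkevich, 2003). Here $d=L\sqrt{SA}$ and $G=\sqrt2$. So the empirical law $\hat p$ of the $z_l$ satisfies

$$\Phi(\hat p)\le\frac1N\sum_l\big(g_l(z_l)-\Phi^*(g_l)\big)+L\sqrt{2SA/N}.$$

Orthogonality of martingale differences gives $\mathbb E\,\mathrm{TV}(\hat p,d^{\hat\pi}_{\rho_o})\le\frac12\sqrt{SA/N}$. Also, $-\Phi^*(g_l)\le\Phi(p^\circ)-\langle g_l,p^\circ\rangle$ for $p^\circ=d^{\pi^\circ}_{\rho_o}$. Using $N\ge T/8$, we conclude that

$$\mathbb E[F(\pi^\circ)-F(\hat\pi)]\le\frac{1+L}N\sum_l\mathbb E[v_l(\pi^\circ)-v_l(\pi^l)]+6L\sqrt{SA/T}.\tag6$$

*Step 2: a stopped comparator.* Fix a set $\mathcal J\subseteq\{1,\dots,J\}$ and condition on step 1 of Algorithm 2. The *level* of a non-default step $t$ is the largest $j$ such that $\mathcal B_j$ is visited up to and including step $t$.

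Let $\pi'$ follow $\pi^\circ$ until $\pi^\circ$ first proposes a non-default step $t$ whose level $j$ satisfies

$$j\notin\mathcal J\qquad\text{or}\qquad\sum_{t'\le t}h^*_j(y_{t'})>1.$$

At that step and afterwards, $\pi'$ plays default actions.

Let $\pi^{(j)}$ follow $\pi^\circ$ until it first proposes a pair of rank at least $2^j$, and play defaults from then on. This policy is allowed at scale $j$. Under the natural coupling, it agrees with $\pi^\circ$ through every step of level $j$.

A switch of $\pi'$ at level $j$ requires $\pi^\circ$ to visit $\mathcal B_j$, so it has probability at most $u_j$. If $j\in\mathcal J$, it also requires $\sum_th^*_j(y_t)>1$ along $\pi^{(j)}$, so it has probability at most $\Psi_j$. Since $r_l\in[0,1]$,

$$v_l(\pi^\circ)-v_l(\pi')\le\sum_{j\notin\mathcal J}u_j+\sum_{j\in\mathcal J}\sqrt{u_j\Psi_j}.\tag7$$

*Step 3: regret against $\pi'$.* The policy $\pi'$ is fixed by the conditioning. Telescoping the Bellman equation, as in the performance difference lemma (Kakade and Langford, 2002), gives

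$$\frac1N\sum_l\mathbb E[v_l(\pi')-v_l(\pi^l)]=\mathbb E^{\pi'}\sum_t\overline{\mathrm{Adv}}(y_t,a_t).\tag8$$

Let $I_j$ be the set of non-default steps of level $j$ that $\pi'$ actually takes. It is empty for $j\notin\mathcal J$. If $t\in I_j$ and $a_t=a^i$, then $i\le m_j(s_t)$ and $h_j^*(y_t)\le1$. Thus

$$i/\bar N(y_t)\le h_j^*(y_t)/H\le1,$$

and Lemma 2 applies. Episodes have expected length $H$, so (8) is at most

$$\frac1T+15\iota^2\sum_{j\in\mathcal J}\mathbb E^{\pi'}\sum_{t\in I_j}\sqrt{h_j^*(y_t)/H}.\tag9$$

Steps in $I_j$ occur at or after the first visit to $\mathcal B_j$. Since stopping is memoryless, $\mathbb E|I_j|\le Hu_j$.

By the switching rule, $\sum_{t\in I_j}h_j^*(y_t)$ is at most $1$. It is also at most the sum of $h_j^*$ along $\pi^{(j)}$. Its expectation is therefore at most $\Psi_j$. By Cauchy–Schwarz, the $j$th expectation in (9) is at most $\sqrt{u_j\Psi_j}$.

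Add (7) and (9), remove the conditioning, and apply Jensen's inequality:

$$\frac1N\sum_l\mathbb E[v_l(\pi^\circ)-v_l(\pi^l)]\le\frac1T+\sum_{j\notin\mathcal J}u_j+16\iota^2\sum_{j\in\mathcal J}\sqrt{u_j\,\mathbb E\Psi_j}.$$

Insert Lemma 1 with $n\ge T/(8J)\ge T/(8\iota)$, and choose $\mathcal J$ to select the smaller bound for each $j$. Together with (6), this proves the theorem. $\blacksquare$

**Proof of Corollary 1.** Since $u_j\le1$ and $2^J\le2SA$, Theorem 2 gives error at most $c(1+L)\iota^5H\sqrt{XSA/T}$ for any convex $L$-Lipschitz penalty.

(a) The divergence $D_f$ is jointly convex. Its slopes in the coordinates of $p$ all lie in one interval of length $L_f$. As the coordinates of $p-p'$ sum to zero, it is $L_f$-Lipschitz in $p$. Minimizing over the convex compact set $\mathcal K$ preserves convexity and the Lipschitz constant.

(b) Delete the pairs outside $\mathrm{Supp}(q^0)$. Every state keeps an action, and the expert's online behavior is unaffected. Let $p,p'$ be distributions on the remaining pairs, and put $\tau=\mathrm{TV}(p,p')$. Let $q'$ attain the minimum in $\Phi(p')$, and put $q''=(1-1/T)q'+q^0/T\in\mathcal K$. Then

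$$\mathrm{KL}(p'\|q'')\le\mathrm{KL}(p'\|q')+2/T.$$

The function $-t\log t$ is concave and subadditive, with slope at least $-1$ on $[0,1]$. So the entropy of $p'$ exceeds that of $p$ by at most $\tau\log(eSA/\tau)$. Therefore

$$\mathrm{KL}(p\|q'')-\mathrm{KL}(p'\|q'')\le\tau\log(eSA/\tau)+\tau\log(T/q^0_{\min}).$$

Using $\tau\log(1/\tau)\le\tau\log T+1/T$, we get $\Phi(p)\le\Phi(p')+L\tau+3\lambda/T$.

Consequently $\Phi_L(p)=\inf_{p'}\{\Phi(p')+L\,\mathrm{TV}(p,p')\}$ is convex and $L$-Lipschitz, with $\Phi_L\le\Phi\le\Phi_L+3\lambda/T$. Running Algorithm 2 with $\Phi_L$ adds at most $3\lambda/T$ to the error. $\blacksquare$

**Proof of Theorem 3.** Let $\hat q$ be the empirical distribution and put $b=\iota/n_e$. By Chernoff bounds, except with probability $2SAe^{-\iota}\le1/T$, every pair satisfies

$$\hat q\le2q+b\qquad\text{and}\qquad q\le2\hat q+2b.$$

The exceptional event contributes at most $(1+L)/T$ to the error. Condition on data outside it.

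For $t>0$, we have $q_k\ge t$ exactly when

$$\sum_s\big(|\{a:q(s,a)\ge t\}|-1\big)_+\ge k.$$

The same characterization holds for $\hat q$, so $\hat q\le2q+b$ implies $\hat q_k\le2q_k+b$. Hence every pair of empirical rank at least $k$ has true mass at most $4q_k+4b\le8\max\{q_k,b\}$.

Take $k=2^{j-1}$. The block $\mathcal B_j$ has at most $k$ pairs, all of empirical rank at least $k$. Let $\ell_j$ be the total $q$-mass of its pairs with mass at most $8b$. Then $q(\mathcal B_j)\le8kq_k+\ell_j$ and $\sum_j\ell_j\le q_{\rm light}$.

Apply Theorem 2 with $\pi^\circ=\pi^*$. By (1) and $d^{\pi^*}_{\rho_o}\le Cq$,

$$u_j\le\min\{1,CH\,q(\mathcal B_j)\}\le8U_k+CH\ell_j.$$

For any $\alpha>0$, the map $u\mapsto\min\{u,\alpha\sqrt u\}$ is increasing, subadditive and at most $u$. The $j$th summand in Theorem 2 is thus at most $c\,\iota^5H\,R_T(q,C)+CH\ell_j$. Summing over the $J\le\iota$ blocks proves the theorem. $\blacksquare$
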